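\documentclass[a4paper,10pt,fleqn]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[authoryear]{natbib}

\DeclareMathOperator{\MutInf}{MutInf}
\DeclareMathOperator{\Hel}{Hel}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\sign}{sign}
\newcommand{\E}{\mathrm{E}}
\newcommand{\ve}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{definition}{Definition}

\begin{document}
\begin{center}
{\bf\LARGE Uniform margins maximise minimum chi-square and Hellinger association
in attractive pairwise tables of binary markers\par}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}
Among 2x2 tables with a given odds-ratio, the table with uniform margins has the largest
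absolute correlation and the largest mutual information. We ask what remains of this principle
for the joint association of any number of binary markers. We consider positive tables without
interactions of three or more markers, that is, Ising models.

Given bounds on the absolute conditional log odds-ratios, a single table is the farthest from
independence, whatever the margins and the signs of the interactions. It has uniform margins, and
all its interactions are attractive and as large as allowed. We prove this for the Hellinger
distance, for the minimum chi-square distance, and for R\'enyi measures of the orders
$\frac12,\frac13,\dots$ and $2,3,\dots,\infty$. For the orders above one it also holds after
collapsing over any set of markers. The proof rests on a new superadditivity inequality. In
particular, for attractive tables with uniform margins, the inverse correlation matrix minus the
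identity is superadditive in the interactions.

For mutual information we prove the exact statement when the interactions are attractive and
all main effects have the same sign. In general we prove it only up to a factor smaller than $7$,
and without that factor on average over a range of interaction strengths.

\medskip\noindent
{\bf Keywords:} multiway probability tables, measures of association, odds-ratio, R\'enyi
divergence, Ising model, correlation inequalities

\section{Introduction}
A measure of association reacts both to the odds-ratios of a table and to its margins.
\citet{HS} separated the two effects for 2x2 tables. They fixed the odds-ratio and called the
remaining function of the margins the \emph{margin weighting function} of the measure. For the
correlation coefficient and for mutual information this function is extremal at uniform margins.
For entropy, the maximum moves away from uniform margins once the odds-ratio exceeds about $12.9$.
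Their motivation was high-dimensional binary data, such as SNP haplotypes, where one also wants to
quantify the joint association of a whole block of markers \citep{NFR}. This raises two questions.

First, can skewed margins increase the association of two markers when other markers are
present? For attractive pairwise interactions they cannot. This was proved by \citet{DSS}, who
thereby settled a conjecture of Shlosman. Other proofs, and extensions to real-valued spins, are due
to \citet{ABBD} and \citet{Ho}.

Second, can skewed margins increase the distance of the \emph{whole table} from independence? This
is our subject. The answer to the first question does not settle it, because the usual distances
are differences of two quantities, each of which is largest at uniform margins. We show that the
loss caused by skewed margins is superadditive in the interactions (Theorem~\ref{thm:super}).
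This controls the differences. For pairwise tables with bounded odds-ratios, it identifies the exact
maximum of the Hellinger distance, of the minimum chi-square distance and of two sequences of
R\'enyi measures (Theorem~\ref{thm:main}). There is no restriction on the number of markers, on the
interaction graph, or on the size of the bounds. For mutual information our answer is partial
(Theorem~\ref{thm:shannon}).

We consider probability tables only and do not discuss their estimation.

\section{Mathematical structure of pairwise probability tables}
Let $V$ be a set of $n$ markers with states $\sigma_i\in\{-1,1\}$. A table is a probability
distribution on $\{-1,1\}^V$. Its \emph{margins} are the means $m_i=\E\sigma_i$, and $m=0$ means
uniform margins. The independent table with margins $m$ is denoted by $q_m$. We write
$D(\rho\|p)=\sum\rho\ln(\rho/p)$, and $\eta(a)$ for the entropy of one marker with mean $a$.
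Logarithms are natural. The signs $\le$ and $|\cdot|$ are understood entry by entry.

A \emph{pairwise table} is a table of the form
\[
p_{J,g}(\sigma)\;\propto\;\exp\Big(\sum_{i<j}J_{ij}\sigma_i\sigma_j+\sum_i g_i\sigma_i\Big).
\]
Here $J$ is a real symmetric matrix of \emph{interactions} with zero diagonal, and
$g\in\mathbb R^V$ is the vector of \emph{main effects}. The odds-ratio of $i$ and $j$ given all
other markers is $e^{4J_{ij}}$. The table is \emph{attractive} if $J\ge0$. Every positive 2x2 table
is pairwise. The margin transformations of \citet{HS} shift $g$ and leave $J$ unchanged. As in any
minimal exponential family on a finite set, $g\mapsto m(J,g)$ is a diffeomorphism onto the interior
of the set of possible means, here $(-1,1)^V$. We write $p^{J,m}$ for the pairwise table with
interactions $J$ and margins $m$. By symmetry, $p^{J,0}=p_{J,0}$.

Throughout, $K$ is an interaction matrix with $|J|\le K$, and
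\[
p^*=p_{K,0}
\]
is the \emph{reference table}. Covariances are denoted by $C_{ij}$ in the table under study and by
$c_{ij}$ in the reference table.

We start with two markers. Let $P_{a,b}(R)$ be the covariance of the 2x2 table with margins $a,b$
and odds-ratio $e^{4R}$. Then $P_{a,b}(0)=0$, and $P_{0,0}(R)=\tanh R$ is Yule's $Y$. The next
inequality is the one behind Lemma~1 of \citet{HS}.

\begin{proposition}[Response to the odds-ratio]\label{prop:two}
$0<P_{a,b}'(R)\le1/\cosh^2R$. The second inequality is strict unless $a=b=0$. In particular,
$|P_{a,b}(R)|\le\tanh|R|$.
\end{proposition}

\begin{proof}
The cells are $p(s,t)=q_{(a,b)}(s,t)+stP/4$, and $4R=\sum st\ln p(s,t)$. Hence
$P'=16/\sum p(s,t)^{-1}$. Let $x$ and $y$ be the geometric means of the two diagonals, with
$x/y=e^{2R}$. Then
\[
\sum p^{-1}=\Big(\sum p\Big)\Big(\sum p^{-1}\Big)\ge(2x+2y)\Big(\frac2x+\frac2y\Big)=16\cosh^2R .
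\]
Equality requires equal entries on each diagonal, which means $a=b=0$.
\end{proof}

Our basic function of $n$ markers is
\[
\Phi(J,m)=D\big(q_m\,\|\,p^{J,m}\big).
\]
It is the multivariate lautum information \citep{PV}. It is also the correction to the mean-field
free energy at fixed margins \citep{Pl}.

\begin{proposition}[Variational description of $\Phi$]\label{prop:phi}
Every table $\rho$ with margins $m$ satisfies
\begin{equation}\label{eq:var}
\sum_{i<j}J_{ij}\Cov_\rho(\sigma_i,\sigma_j)-D(\rho\|q_m)=\Phi(J,m)-D\big(\rho\,\|\,p^{J,m}\big).
\end{equation}
Thus $\Phi(J,m)$ is the maximum of the left side over these tables. It is convex in $J$, and
$\partial\Phi/\partial J_{ij}$ is the covariance $C_{ij}$ of $p^{J,m}$.
\end{proposition}

\begin{proof}
For suitable constants,
\[
\ln\frac{p^{J,m}}{q_m}=\sum_{i<j}J_{ij}(\sigma_i-m_i)(\sigma_j-m_j)+\sum_ib_i(\sigma_i-m_i)-b_0 .
\]
Taking expectations under $q_m$ gives $b_0=\Phi(J,m)$. Taking them under $\rho$ gives
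\eqref{eq:var}. So $\Phi$ is a maximum of affine functions of $J$ over a compact set, with the
unique maximiser $p^{J,m}$. This gives the convexity and the derivative.
\end{proof}

\begin{proposition}[Collapsed odds-ratios]\label{prop:dss}
Let $|J|\le K$, $g\in\mathbb R^V$ and $u\ne v$. Let $e^{4R}$ be the odds-ratio of $p_{J,g}$
collapsed to the markers $u,v$. Then $\tanh|R|\le c_{uv}$. In particular, $|C_{uv}|\le c_{uv}$.
\end{proposition}

\noindent{\it Proof:} see appendix.

\medskip
For $J=K$ this is due to \citet{DSS}. We use it only as a tool. Since we allow interactions of both
signs, we include a proof, which follows their induction. A related proof of the attractive case in
terms of odds is given in Appendix~B of \citet{planar}.

\section{Measures of association for several markers}
The R\'enyi divergence of order $\alpha\ne1$ is
\[
D_\alpha(p\|q)=\frac1{\alpha-1}\ln\sum_\sigma p(\sigma)^\alpha q(\sigma)^{1-\alpha}.
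\]
It is nondecreasing in $\alpha$ and tends to $D_\infty=\ln\max(p/q)$ \citep{EH}.

\begin{definition}[R\'enyi measures of association]
For a positive table $p$ with margins $m$, put
\[
M_\alpha(p)=D_\alpha(p\|q_m)\quad(0<\alpha<1),\qquad
M_\alpha(p)=\min_{q}D_\alpha(p\|q)\quad(1<\alpha\le\infty),
\]
where $q$ runs through the independent tables.
\end{definition}

The minimum is attained at a positive table, because the divergence tends to infinity at the
boundary. Minimised divergences of this kind were studied for two variables by \citet{LP}. Each
$M_\alpha$ vanishes exactly on independent tables. It is invariant under permuting the markers and
under exchanging the two states of a marker. Three cases are classical.

\medskip\noindent
{\it Hellinger distance:} The squared distance $\Hel(p)=1-\sum\sqrt{p\,q_m}$ satisfies
$M_{1/2}=-2\ln(1-\Hel)$.

\medskip\noindent
{\it Minimum chi-square:} The quantity $\chi^2_{\min}(p)=\min_q\sum(p-q)^2/q$ satisfies
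$M_2=\ln(1+\chi^2_{\min})$. Taking $q=q_m$ instead gives Pearson's $\phi^2$, which is the squared
correlation when $n=2$. Section~\ref{sec:ex} shows that our theorem needs the minimisation when
$n\ge3$.

\medskip\noindent
{\it Mutual information:} With $D$ in place of $D_\alpha$, both parts of the definition give
\[
\MutInf(p)=D(p\|q_m)=\sum_i\eta(m_i)+\sum_\sigma p(\sigma)\ln p(\sigma).
\]
This is the total correlation of \citet{Wa}.

\section{Merging markers}
We measure what a table loses against the reference table by the \emph{deficit}
\[
\Delta(K,J,m)=\Phi(K,0)-\Phi(J,m).
\]
By Propositions~\ref{prop:phi} and~\ref{prop:dss}, $\Delta(sK,sJ,m)$ is nondecreasing in $s\ge0$.
Hence the deficit is nonnegative. It is additive over disjoint sets of markers between which $K$
vanishes.

Let $u\ne v$ be markers with $m_u=m_v$ and $K_{uv}=0$. \emph{Merging} them means replacing them by
one marker $w$ with the same margin and with the interactions
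\[
\bar J_{wj}=J_{uj}+J_{vj},\qquad \bar K_{wj}=K_{uj}+K_{vj}.
\]
All other margins and interactions are kept, and the new vector of margins is called $\bar m$.
Clearly $|\bar J|\le\bar K$.

\begin{lemma}[Merging does not decrease the deficit]\label{lem:merge}
In this situation,
\[
\Delta(\bar K,\bar J,\bar m)\ge\Delta(K,J,m).
\]
Equality implies that $C_{uv}=c_{uv}$ before merging. If equality holds and $c_{uv}>0$, then $m_u=0$.
\end{lemma}

\begin{proof}
We tie $u$ to $v$ by a growing interaction, keeping all margins fixed, and compare with an isolated
pair of markers treated in the same way. Put $a=m_u=m_v$. Let $J^t$ and $K^t$ arise from $J$ and
$K$ by setting the interaction of $u$ and $v$ to $t\ge0$. Let $\Phi_2(t,a)$ be the value of $\Phi$
for two markers with interaction $t$ and margins $(a,a)$. Define
\[
F(t)=\Delta(K^t,J^t,m)-\big[\Phi_2(t,0)-\Phi_2(t,a)\big],
\]
so that $F(0)=\Delta(K,J,m)$.

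We first find the limit of $F$. A table $\rho$ with margins $m$ has
$\Cov_\rho(\sigma_u,\sigma_v)=1-a^2-2\rho(\sigma_u\ne\sigma_v)$. Let $L(\rho)$ be the left side of
\eqref{eq:var}. Then
\[
\Phi(J^t,m)-t(1-a^2)=\max_\rho\big[L(\rho)-2t\,\rho(\sigma_u\ne\sigma_v)\big].
\]
The function $L$ is continuous on the compact set of tables with margins $m$. As $t\to\infty$, the
right side therefore tends to the maximum of $L$ over those tables which are supported on
$\{\sigma_u=\sigma_v\}$. They correspond bijectively to the tables $\bar\rho$ with margins $\bar m$,
and $D(\rho\|q_m)=D(\bar\rho\|q_{\bar m})+\eta(a)$. Hence the limit is
$\Phi(\bar J,\bar m)-\eta(a)$. For the isolated pair the same limit is $-\eta(a)$. Thus
\[
\Phi(J^t,m)-\Phi_2(t,a)\longrightarrow\Phi(\bar J,\bar m).
\]
Applying this also to $K$ with margins $0$ gives $F(t)\to\Delta(\bar K,\bar J,\bar m)$.

Next we show that $F$ is nondecreasing. Put $f(R)=\tanh R-P_{a,a}(R)$. By
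Proposition~\ref{prop:two}, $f(0)=0$ and $f$ is nondecreasing. It is strictly increasing if
$a\ne0$. Write $c_{uv}=\tanh R^*$, where $R^*\ge0$. In $p_{K^t,0}$ the pair $u,v$ has the collapsed
odds-ratio $e^{4(R^*+t)}$ and the covariance $\tanh(R^*+t)$. By Proposition~\ref{prop:dss}, its
collapsed odds-ratio in $p^{J^t,m}$ is no larger. So its covariance there satisfies
$C_{uv}(t)\le P_{a,a}(R^*+t)$. Proposition~\ref{prop:phi} now gives
\begin{equation}\label{eq:Fprime}
F'(t)=\tanh(R^*+t)-C_{uv}(t)-f(t)\;\ge\;f(R^*+t)-f(t)\;\ge\;0 .
\end{equation}
This proves the inequality.

If equality holds, then $F$ is constant. At $t=0$, \eqref{eq:Fprime} gives $C_{uv}=c_{uv}$ and
$f(R^*)=0$. For $R^*>0$ the latter forces $a=0$.
\end{proof}

\begin{theorem}[Superadditivity]\label{thm:super}
Let $|J_1|\le K_1$ and $|J_2|\le K_2$ be interaction matrices on the same markers. For all
$m\in(-1,1)^V$,
\[
\Delta(K_1+K_2,\,J_1+J_2,\,m)\;\ge\;\Delta(K_1,J_1,m)+\Delta(K_2,J_2,m).
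\]
\end{theorem}

\begin{proof}
Take two disjoint copies of $V$, both with margins $m$. Give the first the interactions $K_1,J_1$
and the second the interactions $K_2,J_2$. The deficit of this system is the right side. Now merge
the two copies of each marker, one marker after another. At every stage the two copies have the same
margin and do not interact directly, so Lemma~\ref{lem:merge} applies. The final deficit is the
left side.
\end{proof}

For attractive tables the theorem takes a simple form. Let
$\Lambda_K(m)=D(p^{K,m}\|p_{K,0})$. This is the Legendre transform of the cumulant generating
function of $p_{K,0}$, and so it is the large deviation rate of the sample margins. Let $c(K)$ be
the correlation matrix of $p_{K,0}$.

\begin{corollary}[Rate functions and inverse correlation matrices]\label{cor:stam}
If $K_1,K_2\ge0$, then
\[
\Lambda_{K_1+K_2}+\Lambda_0\ge\Lambda_{K_1}+\Lambda_{K_2},
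\]
and the matrix $c(K_1+K_2)^{-1}+\mathrm{Id}-c(K_1)^{-1}-c(K_2)^{-1}$ is positive semidefinite.
\end{corollary}

\begin{proof}
We have $\ln(p_{K,0}/q_0)=\sum_{i<j}K_{ij}\sigma_i\sigma_j-\Phi(K,0)$. Moreover,
$D(\rho\|q_m)=D(\rho\|q_0)-\Lambda_0(m)$ if $\rho$ has margins $m$. Inserting $\rho=p^{K,m}$ in
\eqref{eq:var} therefore gives
\[
\Delta(K,K,m)=\Lambda_K(m)-\Lambda_0(m)+\sum_{i<j}K_{ij}m_im_j .
\]
The last term is linear in $K$, so the first claim follows from Theorem~\ref{thm:super}. The second
follows from $\Lambda_K(m)=\frac12m^{\top}c(K)^{-1}m+o(\|m\|^2)$.
\end{proof}

The matrix inequality resembles the inequality of \citet{St} for Fisher information. Its analogue
for Gaussian variables with precision matrix $\mathrm{Id}-K$ is an identity. The diagonal entries
concern the linear prediction of one marker from all others. If $r_i$ is the corresponding multiple
correlation in $p_{K,0}$, they say that $r_i^2/(1-r_i^2)$ is superadditive in $K\ge0$.

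\begin{lemma}[Equality in the doubling inequality]\label{lem:equal}
Let $|J|\le K$, and assume that no row of $K$ is zero. If $\Delta(2K,2J,m)=2\Delta(K,J,m)$, then
$m=0$ and there are signs $s_i\in\{-1,1\}$ with $J_{ij}=s_is_jK_{ij}$ for all $i,j$.
\end{lemma}

\noindent{\it Proof:} see appendix.

\section{Comparing tables with different margins}
For $A\subseteq V$ let $p_A$ be the table $p$ collapsed to the markers in $A$. It need not be
pairwise.

\begin{theorem}[The most strongly associated table]\label{thm:main}
Let $p=p_{J,g}$ with $|J|\le K$ and arbitrary $g\in\mathbb R^V$, and let $p^*=p_{K,0}$.\\
a) For $\alpha\in\{2,3,\dots,\infty\}$ and every nonempty $A\subseteq V$,
\[
M_\alpha(p_A)\le M_\alpha(p^*_A)=D_\alpha(p^*_A\|q_0).
\]
b) For $\alpha\in\{\frac12,\frac13,\dots\}$ we have $M_\alpha(p)\le M_\alpha(p^*)$.\\
c) Assume that no row of $K$ is zero, and let $\alpha$ be a finite order listed in a) or b). Then
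$M_\alpha(p)=M_\alpha(p^*)$ if and only if $p$ arises from $p^*$ by exchanging the states of some
markers.
\end{theorem}

\begin{proof}
a) Let $\alpha=k$ be finite. Write the independent tables on $A$ as
$q\propto\exp\sum_{i\in A}\theta_i\sigma_i$, and put $\Gamma=\sum p_A^k\,q^{1-k}$. This is a convex
function of $\theta$, because $-\ln q$ is convex. For $p=p^*$ it is also even, so the uniform table
is a minimiser. This gives the stated value of $M_k(p_A^*)$.

For general $p$, fix a minimiser $q$, so that $\ln\Gamma=(k-1)M_k(p_A)$. On one copy of $A$ and $k$
copies of $V\setminus A$, define the table
\[
\hat p(\sigma_A,\tau^1,\dots,\tau^k)=\Gamma^{-1}q(\sigma_A)^{1-k}\prod_{l=1}^kp(\sigma_A,\tau^l).
\]
It is pairwise. Its interaction matrix $\hat J$ is obtained from $k$ disjoint copies of $J$ by
merging the $k$ copies of each marker in $A$. Define $\hat K$ from $K$ in the same way. All copies
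of a marker $i$ have the same mean $m_i$ under $\hat p$. This defines $m\in(-1,1)^V$, which need not
be the vector of margins of $p$. Let $\hat m$ be the full vector of margins of $\hat p$.

For $i\in A$, minimality gives
$0=\partial\ln\Gamma/\partial\theta_i=(1-k)(m_i-\E_q\sigma_i)$. Hence $q$ has the margins $m_i$,
$i\in A$, and
\[
\frac{q_{\hat m}}{\hat p}=\Gamma\prod_{l=1}^k\frac{q_m(\sigma_A,\tau^l)}{p(\sigma_A,\tau^l)} .
\]
Take logarithms and expectations under $q_{\hat m}$. This gives
$\Phi(\hat J,\hat m)=\ln\Gamma+kD(q_m\|p)$. The function $\ln(p^{J,m}/p)$ is affine in $\sigma$, so
it has the same mean under $q_m$ and under $p^{J,m}$. Therefore
$D(q_m\|p)=\Phi(J,m)+D(p^{J,m}\|p)$, and
\[
(k-1)M_k(p_A)=\Phi(\hat J,\hat m)-k\Phi(J,m)-kD\big(p^{J,m}\|p\big).
\]
For $p^*$ the same formula holds with $K$ in place of $J$, with $m=0$, and with a vanishing last
term. Subtracting,
\begin{equation}\label{eq:gapk}
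(k-1)\big[M_k(p_A^*)-M_k(p_A)\big]=\Delta(\hat K,\hat J,\hat m)-k\Delta(K,J,m)+kD\big(p^{J,m}\|p\big).
\end{equation}
The $k$ disjoint copies have the deficit $k\Delta(K,J,m)$. By Lemma~\ref{lem:merge}, none of the
mergers decreases it. Hence \eqref{eq:gapk} is nonnegative.

For $\alpha=\infty$, choose minimisers $q^{(k)}$ for the finite orders. For $2\le l\le k$,
\[
D_l\big(p_A\|q^{(k)}\big)\le M_k(p_A)\le D_k(p_A^*\|q_0)\le D_\infty(p_A^*\|q_0).
\]
Pass to a limit point $q$ of the $q^{(k)}$ and then let $l\to\infty$. This gives
$M_\infty(p_A)\le D_\infty(p_A^*\|q_0)$. The right side equals $M_\infty(p_A^*)$, again by
convexity and symmetry.

\smallskip
b) Let $\alpha=1/k$. Now let $m$ be the margins of $p$, and put $\rho=p^{\alpha J,m}$. Jensen's
inequality, followed by \eqref{eq:var} for $J$ and for $\alpha J$, gives
\begin{align*}
(1-\alpha)M_\alpha(p)&=-\ln\E_\rho\frac{p^\alpha q_m^{1-\alpha}}{\rho}
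\;\le\;\alpha D(\rho\|p)+(1-\alpha)D(\rho\|q_m)\\
&=\alpha\Phi(J,m)-\alpha\sum_{i<j}J_{ij}\Cov_\rho(\sigma_i,\sigma_j)+D(\rho\|q_m)\\
&=\alpha\Phi(J,m)-\Phi(\alpha J,m).
\end{align*}
For $p^*$ the fraction is constant, so equality holds. Consequently,
\begin{equation}\label{eq:gapinv}
(k-1)\big[M_{1/k}(p^*)-M_{1/k}(p)\big]\ge\Delta(K,J,m)-k\Delta(K/k,J/k,m).
\end{equation}
The right side is nonnegative by Theorem~\ref{thm:super}.

\smallskip
c) Exchanging states does not change $M_\alpha$. For the converse, note that $\hat K=kK$ and
$\hat J=kJ$ when $A=V$. By Theorem~\ref{thm:super},
\[
\Delta(kK,kJ,m)\ge\Delta(2K,2J,m)+(k-2)\Delta(K,J,m)\ge k\Delta(K,J,m).
\]
If \eqref{eq:gapk} vanishes, then $p=p^{J,m}$ and Lemma~\ref{lem:equal} applies. So $m=0$ and
$J_{ij}=s_is_jK_{ij}$, which is the claim. If the left side of \eqref{eq:gapinv} vanishes, use the
same argument for $K/k$ and $J/k$.
\end{proof}

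By Parseval's identity, the case $\alpha=2$ is the sharp bound
\[
\chi^2_{\min}(p_A)\le\sum_{\emptyset\ne S\subseteq A}\Big(\E_{p^*}\prod_{i\in S}\sigma_i\Big)^2 .
\]
Taking $K=|J|$ describes the margin weighting functions.

\begin{corollary}[Margin weighting functions]\label{cor:weight}
Let $J$ have no zero row, and let it be attractive after exchanging the states of some markers.
Among all tables with the same conditional odds-ratios, $\Hel$ and $\chi^2_{\min}$ attain their
maximum only at uniform margins. The same holds for $M_k$ and $M_{1/k}$, $k=2,3,\dots$
\end{corollary}

\section{Mutual information}
Mutual information corresponds to the order $1$, which lies between the two sequences of orders in
Theorem~\ref{thm:main}. We conjecture that $\MutInf(p)\le\MutInf(p^*)$ under the assumptions of
that theorem. We have not proved this. We can prove the following three statements.

\begin{theorem}[Dependence of mutual information on the margins]\label{thm:shannon}\ \\
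a) If $J\ge0$, then $\MutInf(p_{J,g})$ is nonincreasing in each $g_k$ on the set $g\ge0$. Hence
$\MutInf(p_{J,g})\le\MutInf(p_{J,0})$ whenever $g\ge0$ or $g\le0$.\\
b) If $|J|\le K$, then for all margins $m$,
\[
\int_1^2\big[\MutInf(p_{sK,0})-\MutInf(p^{sJ,m})\big]\frac{ds}{s^2}\ge0 .
\]
Moreover, $\MutInf(p^{J,m})\le\MutInf(p_{2K,0})$.\\
c) If $|J|\le K$ and $e_i=\sum_jK_{ij}c_{ij}$, then for all $g$,
\[
\MutInf(p_{J,g})\;\le\;(1+\ln2)\sum_i\frac{e_i}{1+e_i}\;\le\;4(1+\ln2)\,\MutInf(p^*).
\]
\end{theorem}

\noindent{\it Proof:} see appendix.

\medskip
By b), no choice of margins yields more mutual information than the reference table has after its
conditional odds-ratios are squared. Part c) determines the largest possible mutual information up
to the factor $4(1+\ln2)<7$, which does not depend on $n$ or $K$.

\section{Examples of tables of three markers}\label{sec:ex}
Table~1 lists four limits of pairwise tables with $J_{12}=J_{13}=J_{23}=L$. In the first two rows
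$L\to\infty$, with all margins equal to $0$ and to $\frac12$ respectively. In the third row
$L\to-\infty$ with uniform margins. For the fourth row put $g_2=g_3=-L$, let $g_1\to\infty$, and
then let $L\to-\infty$.

\begin{center}
\begin{tabular}{|l|c|c|c|c|}\hline
Limit table & $\Hel$ & $\chi^2_{\min}$ & $\phi^2$ & $\MutInf$\\ \hline
$\frac12$ on $(+++)$, $\frac12$ on $(---)$ & 0.500 & 3.000 & 3.000 & 1.386\\
$\frac34$ on $(+++)$, $\frac14$ on $(---)$ & 0.375 & 2.482 & 4.333 & 1.125\\
$\frac16$ on each non-constant pattern & 0.134 & 0.333 & 0.333 & 0.288\\
$\frac12$ on $(++-)$, $\frac12$ on $(+-+)$ & 0.293 & 1.000 & 1.000 & 0.693\\ \hline
\end{tabular}

\smallskip
{\bf Table 1:} Measures of association, rounded to three decimals, with $0/0=0$.
\end{center}

The first two rows show that skewed margins can increase Pearson's $\phi^2$ in a strongly
attractive table. So the extremal property of the squared correlation extends to $\chi^2_{\min}$,
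but not to $\phi^2$.

The last two rows concern three repulsive interactions, which no exchange of states makes
attractive. Here skewed margins increase $\Hel$ and $\MutInf$. By continuity this also happens for
finite $L$. Thus Corollary~\ref{cor:weight} needs a condition on the signs. Theorem~\ref{thm:main}
does not, because it compares every row with the first.

\section{Discussion}
We have determined which pairwise table of binary markers is the most strongly associated when
only the sizes of the conditional log odds-ratios are bounded. For the Hellinger distance, minimum
chi-square and the other measures of Theorem~\ref{thm:main}, it is the attractive table with
uniform margins. Its value is therefore a sharp margin-free bound, as $|Y|$ is for the absolute
correlation of a 2x2 table. For minimum chi-square the bound remains sharp when only some of the
markers are observed.

Two earlier facts enter the proof. The inequality of \citet{DSS} bounds a collapsed odds-ratio. The
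2x2 inequality used by \citet{HS} says that the covariance responds most strongly to the odds-ratio
at uniform margins. The new step is to apply both to an artificial interaction between two copies of
the same marker, with the margins held fixed. This turns a bound for pairs into a statement about the
whole table. To our knowledge, Theorem~\ref{thm:super}, Corollary~\ref{cor:stam} and, for three or
more observed markers, Theorem~\ref{thm:main} are new even for attractive tables.

The method uses a whole number of copies. This is why it reaches the orders $k$ and $1/k$, but not
the order $1$. Superadditivity gives $\Delta(sK,sJ,m)\ge s\Delta(K,J,m)$ for positive integers $s$.
By the proof of Theorem~\ref{thm:shannon}b), the conjecture on mutual information is equivalent to
the validity of this inequality for all real $s\ge1$ and all $|J|\le K$ and $m$. We also leave open
markers with more than two states, and interactions of higher order other than those produced by
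collapsing.

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
We use two classical results.

\medskip\noindent
{\it Griffiths' inequalities} \citep{Gr,KS}: If $J\ge0$ and $g\ge0$, the expectation of any product
of markers under $p_{J,g}$ is nonnegative, and it is nondecreasing in every $J_{ij}$ and every $g_i$.
In particular, covariances are nonnegative.

\medskip\noindent
{\it FKG inequality} \citep{FKG}: Let a positive distribution $w$ on the subsets of $V$ satisfy the
lattice condition $w(B\cup B')w(B\cap B')\ge w(B)w(B')$. Then a nondecreasing and a nonincreasing
function of the subset have nonpositive covariance.

\subsection*{Proof of Proposition~\ref{prop:dss} (Collapsed odds-ratios)}
We first show that, for $h\ge0$ and $x,y\in\mathbb R^V$ with $|x-y|\le2h$,
\begin{equation}\label{eq:infl}
|m_o(J,x)-m_o(J,y)|\le2m_o(K,h)\qquad\text{for all }o\in V .
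\end{equation}
We use induction on $n$ and, for fixed $n$, on the number of nonzero entries of $h$. The cases
$n=0$ and $h=0$ are trivial. Choose $v$ with $h_v>0$. By symmetry we may assume $x_v\ge y_v$. Let
$h'$ be $h$ with $h_v$ replaced by $0$. Write
\[
m_v(J,x)=\tanh(x_v+\xi),\quad m_v(J,y)=\tanh(y_v+\xi'),\quad m_v(K,h)=\tanh(h_v+\zeta).
\]
The numbers $\xi,\xi',\zeta$ do not depend on $x_v,y_v,h_v$. Apply the induction hypothesis for
$h'$ with $o=v$, after replacing both $x_v$ and $y_v$ by $-(\xi+\xi')/2$. This gives
$|\xi-\xi'|\le2\zeta$.

Put $a=p_{J,x}(\sigma_v=1)$, $b=p_{J,y}(\sigma_v=-1)$ and $d=p_{K,h}(\sigma_v=1)$. By the inequality
of arithmetic and geometric means,
\begin{equation}\label{eq:harm}
\frac12\Big(\frac1a+\frac1b\Big)=1+\frac{e^{-2(x_v+\xi)}+e^{2(y_v+\xi')}}2
\ge1+e^{-2h_v-2\zeta}=\frac1d .
\end{equation}
Choose $\pi\in[0,\min(a,b))$ with $(1-\pi/a)(1-\pi/b)=e^{-2(x_v-y_v)}$. Change only the entries at
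$v$ to obtain $x'$ and $y'$, namely
\[
x'_v=x_v+\tfrac12\ln(1-\pi/a),\qquad y'_v=y_v-\tfrac12\ln(1-\pi/b).
\]
Then $x'_v=y'_v$, and so $|x'-y'|\le2h'$. With $\pi^*=d(1-e^{-2h_v})$ we have
\begin{align*}
p_{J,x}&=\pi\,p_{J,x}(\,\cdot\mid\sigma_v=1)+(1-\pi)\,p_{J,x'},\\
p_{J,y}&=\pi\,p_{J,y}(\,\cdot\mid\sigma_v=-1)+(1-\pi)\,p_{J,y'},\\
p_{K,h}&=\pi^*p_{K,h}(\,\cdot\mid\sigma_v=1)+(1-\pi^*)\,p_{K,h'}.
\end{align*}
The inequality of the means and \eqref{eq:harm} give
$e^{-2h_v}\le\sqrt{(1-\pi/a)(1-\pi/b)}\le1-\pi/d$. Hence $\pi\le\pi^*$.

Let $\mu^+$ be the mean of $\sigma_o$ under $p_{K,h}(\,\cdot\mid\sigma_v=1)$, and let
$\mu'=m_o(K,h')$. By Griffiths' inequalities, $\mu^+\ge\mu'$. On $V\setminus\{v\}$ the three
conditional tables are pairwise, with the main effects $x_j+J_{jv}$, $y_j-J_{jv}$ and $h_j+K_{jv}$.
By induction on $n$, the means of $\sigma_o$ in the first two differ by at most $2\mu^+$. For $o=v$
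this holds trivially. Together with the induction hypothesis for $h'$, we obtain
\[
|m_o(J,x)-m_o(J,y)|\le2\pi\mu^++2(1-\pi)\mu'\le2\pi^*\mu^++2(1-\pi^*)\mu'=2m_o(K,h).
\]
This proves \eqref{eq:infl}.

In the setting of the proposition, $\E(\sigma_v\mid\sigma_u=\pm1)=\tanh(\gamma\pm R)$ for some
$\gamma$. Changing $g_v$ shifts $\gamma$ and leaves $R$ unchanged, so we may assume $\gamma=0$.
Apply \eqref{eq:infl} on $V\setminus\{u\}$ with $x_j=g_j+J_{uj}$, $y_j=g_j-J_{uj}$ and $h_j=K_{uj}$.
This gives $\tanh|R|\le\E_{p^*}(\sigma_v\mid\sigma_u=1)=c_{uv}$. The bound on $C_{uv}$ follows from
Proposition~\ref{prop:two}.\hfill$\Box$

\subsection*{Proof of Lemma~\ref{lem:equal} (Equality in the doubling inequality)}
Call $ij$ an edge if $K_{ij}>0$. Every merger in the proof of Theorem~\ref{thm:super} must preserve
the deficit, and this holds for every order of the markers. Given an edge $ij$, merge first the two
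copies of $j$ and then the two copies $i,i'$ of $i$. After the first step, the two copies of the
system are conditionally independent given $\sigma_j$. So the covariance of $i$ and $i'$ in the
reference table is $c_{ij}^2$. It is positive, since $c_{ij}\ge\tanh K_{ij}$ by Griffiths'
inequalities. Lemma~\ref{lem:merge} gives $m_i=0$. Every marker lies on an edge, so $m=0$.

Consequently all main effects vanish at every stage, and the covariance of $i$ and $i'$ in the table
under study is $C_{ij}^2$, where $C_{ij}$ refers to $p_{J,0}$. By Lemma~\ref{lem:merge},
$|C_{ij}|=c_{ij}$ on every edge.

We now use the duplication of \citet{Gi}. Fix an edge $ij$ and put $\ve=\sign C_{ij}$. Write
independent samples of $p^*$ and $p_{J,0}$ as $(\sigma_k)$ and $(\sigma_k\tau_k)$. Then
$0=c_{ij}-\ve C_{ij}$ is a positive multiple of
\[
\sum_\tau(1-\ve\tau_i\tau_j)\sum_\sigma\sigma_i\sigma_j
\exp\sum_{k<l}\big(K_{kl}+J_{kl}\tau_k\tau_l\big)\sigma_k\sigma_l .
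\]
By Griffiths' inequalities each inner sum is nonnegative. It is positive if $i$ and $j$ are joined by
a path on which $K_{kl}+J_{kl}\tau_k\tau_l>0$. Hence there is no such path when
$\tau_i\tau_j=-\ve$.

The path consisting of the edge $ij$ gives $J_{ij}=\ve K_{ij}$. Thus $|J|=K$. Suppose that the signs
of $J$ had the product $-1$ on a cycle through $ij$. The rest of the cycle would be a path from $i$
to $j$ with sign product $-\ve$. Choosing $\tau_k\tau_l=\sign J_{kl}$ along this path gives a
contradiction. So the sign product is $1$ on every cycle. Finally, choose a root in each connected
component and let $s_i$ be the sign product along any path from the root to $i$. Then
$J_{ij}=s_is_jK_{ij}$.\hfill$\Box$

\subsection*{Proof of Theorem~\ref{thm:shannon} (Dependence of mutual information on the margins)}
We need an inequality of the type introduced by \citet{Le}, and we include its proof.

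\begin{lemma}[Two copies with different main effects]\label{lem:leb}
Let $J\ge0$ and $g,h\ge0$. Let $\sigma$ and $\sigma'$ be independent with the tables $p_{J,g+h}$ and
$p_{J,g-h}$. Put $S=(\sigma+\sigma')/2$ and $T=(\sigma-\sigma')/2$. Then, for all $j,k$, we have
$\E T_k\ge0$ and
\[
4\Cov(S_j,T_k)=\Cov(\sigma_j,\sigma_k)-\Cov(\sigma'_j,\sigma'_k)\le0 .
\]
\end{lemma}

\begin{proof}
The identity follows from independence. The joint weight of $\sigma$ and $\sigma'$ is
\[
\exp\Big(2\sum_{i<j}J_{ij}(S_iS_j+T_iT_j)+2\sum_i(g_iS_i+h_iT_i)\Big).
\]
Let $B=\{i:\sigma_i=\sigma_i'\}$. Given $B$, the vectors $S$ and $T$ are independent. The first
vanishes outside $B$ and has the pairwise table with parameters $2J,2g$ on $B$. The second vanishes
on $B$ and has the pairwise table with parameters $2J,2h$ on $V\setminus B$. By Griffiths'
inequalities, $\E(S_j\mid B)$ is nondecreasing in $B$, and $\E(T_k\mid B)$ is nonnegative and
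nonincreasing.

The distribution of $B$ is proportional to $Z_B(g)Z_{V\setminus B}(h)$, the product of the
normalising constants of these two tables. For $i\notin B$, the ratio $Z_{B\cup\{i\}}(g)/Z_B(g)$ is
the conditional expectation of $2\cosh(2g_i+2\sum_{j\in B}J_{ij}S_j)$ given $B$. Expand $\cosh$ into
its power series. Griffiths' inequalities show that the ratio is nondecreasing in $B$. Hence
$Z_B(g)$ satisfies the lattice condition. This condition is preserved under complements and
products, so the FKG inequality gives $\Cov(S_j,T_k)\le0$.
\end{proof}

\noindent
a) Put $\theta_i=\artanh m_i=-\eta'(m_i)$. Differentiating the definition of $\MutInf$ gives
\[
\frac{\partial}{\partial g_k}\MutInf(p_{J,g})
=\sum_i(g_i-\theta_i)C_{ik}+\sum_{i<j}J_{ij}\Cov(\sigma_k,\sigma_i\sigma_j).
\]
Form $S$ and $T$ from two independent samples of $p_{J,g}$. Then $C_{ik}=2\E(T_kT_i)$ and
$\Cov(\sigma_k,\sigma_i\sigma_j)=2\E[T_k(T_iS_j+T_jS_i)]$. Hence the derivative equals
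\begin{equation}\label{eq:deriv}
2\sum_i\E\Big[T_kT_i\Big(g_i-\theta_i+\sum_jJ_{ij}S_j\Big)\Big].
\end{equation}
We show that each term is nonpositive. Fix $i$ and put $h_j=J_{ij}$ for $j\ne i$. Let $\E'$ denote
expectation given $T_i=1$. By exchanging the two samples, the $i$-th term is a positive multiple of
$\E'[T_k(g_i-\theta_i+h\cdot S)]$. Under $\E'$ the two samples on $V\setminus\{i\}$ are independent,
with the main effects $g+h$ and $g-h$. Lemma~\ref{lem:leb} gives $\E'T_k\ge0$ and
\[
\E'\big[T_k(g_i-\theta_i+h\cdot S)\big]\le\E'(T_k)\,\big(g_i-\theta_i+\E'(h\cdot S)\big).
\]
For $k=i$ both statements are trivial.

Let $\psi(x)$ be the logarithm of the normalising constant on $V\setminus\{i\}$ with the main effects
$g+xh$. Put $\omega(x)=\frac12(\psi'(x)+\psi'(-x))$. Then $\omega(1)=\E'(h\cdot S)$, and
\[
\theta_i-g_i=\frac{\psi(1)-\psi(-1)}2=\int_0^1\omega(x)\,dx .
\]
The second derivative $\psi''(x)$ is the variance of $h\cdot\sigma$. So Lemma~\ref{lem:leb} gives
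$\psi''(x)\le\psi''(-x)$ for $x\ge0$, and $\omega$ is nonincreasing on $[0,1]$. It follows that
$\theta_i-g_i\ge\E'(h\cdot S)$. Thus \eqref{eq:deriv} is nonpositive. The case $g\le0$ follows by
exchanging the states of all markers.

\medskip\noindent
b) Put $\varphi(s)=\Phi(sJ,m)$. By Proposition~\ref{prop:phi},
\[
\MutInf(p^{sJ,m})=s\varphi'(s)-\varphi(s)=s^2\frac{d}{ds}\frac{\varphi(s)}s .
\]
The same holds for $K$ with margins $0$. Therefore
\[
\MutInf(p_{sK,0})-\MutInf(p^{sJ,m})=s^2\frac{d}{ds}\frac{\Delta(sK,sJ,m)}s .
\]
The integral thus equals $\frac12\Delta(2K,2J,m)-\Delta(K,J,m)$, which is nonnegative by
Theorem~\ref{thm:super}. In particular, the integrand is nonnegative for some $s\in[1,2]$. By
convexity of $\Phi$, both mutual informations are nondecreasing in $s$. This gives the second claim.

\medskip\noindent
c) Let $I(\sigma_i;\sigma_B)$ be the mutual information between marker $i$ and the markers in a set
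$B$. For any ordering of $V$, the chain rule reads $\MutInf=\sum_iI(\sigma_i;\sigma_{B_i})$, where
$B_i$ is the set of predecessors of $i$.

Consider $p=p_{J,g}$. Each term is at most $I(\sigma_i;\sigma_{V\setminus\{i\}})=D(p\|\tilde p)$,
where $\tilde p=p_{\{i\}}\,p_{V\setminus\{i\}}$. This is at most $\ln2$. The function
$\ln(p/\tilde p)$ is the sum of $\sigma_i\sum_jJ_{ij}\sigma_j$, a function of $\sigma_i$, and a
function of the other markers. So, by Proposition~\ref{prop:dss},
\[
D(p\|\tilde p)\le D(p\|\tilde p)+D(\tilde p\|p)=\sum_jJ_{ij}C_{ij}\le e_i .
\]
The first inequality of c) follows from $\min(\ln2,e_i)\le(1+\ln2)\,e_i/(1+e_i)$.

Now consider $p^*$. Fix $i$ and put $h_j=K_{ij}$ for $j\ne i$. Let $C_{jk}(x)$ be the covariances of
the table on $V\setminus\{i\}$ with interactions $K$ and main effects $xh$. For $x=1$ this is the
table $p^*$ given $\sigma_i=1$. For $x\ge0$ the $C_{jk}(x)$ are nonnegative, and by
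Lemma~\ref{lem:leb} they are nonincreasing. Hence
\begin{equation}\label{eq:ghs}
c_{ij}=\E(\sigma_j\mid\sigma_i=1)=\int_0^1\sum_kh_kC_{jk}(x)\,dx\ge\sum_kh_kC_{jk}(1).
\end{equation}
For $B\subseteq V\setminus\{i\}$ put $X=\sum_{j\in B}h_j\sigma_j$ and
$e_{i,B}=\E(\sigma_iX)=\sum_{j\in B}K_{ij}c_{ij}$. By \eqref{eq:ghs},
$\Var(X\mid\sigma_i=1)\le e_{i,B}$. By symmetry, $\E X^2\le e_{i,B}+e_{i,B}^2$.

Let $\hat\sigma=\E(\sigma_i\mid\sigma_B)$, so that $\E(\hat\sigma X)=e_{i,B}$. We use
$\ln2-\eta(a)\ge a^2/2$ and the Cauchy--Schwarz inequality:
\[
I(\sigma_i;\sigma_B)=\E\big[\ln2-\eta(\hat\sigma)\big]\ge\frac12\E\hat\sigma^2
\ge\frac{e_{i,B}}{2(1+e_{i,B})}\ge\frac{e_{i,B}}{2(1+e_i)} .
\]
Average the chain rule over all orderings of $V$. The mean of $e_{i,B_i}$ is $e_i/2$. Hence
$\MutInf(p^*)\ge\frac14\sum_ie_i/(1+e_i)$, which is the second inequality of c).\hfill$\Box$

\end{document}
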